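# The Marcinkiewicz–Salem Conjecture on Averaged Grid Sampling through the Lens of Spectral Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample a function on the torus along the regular grids of side $1,2,\dots,N$, all with the same random shift, and average the $N$ estimates of its integral. Marcinkiewicz and Salem conjectured in 1940 that these averages converge almost surely for every square-integrable function. We prove the conjecture in every dimension. The proof expresses a maximal error through the power spectra of a family of weighted sampling patterns, and bounds these spectra uniformly in the frequency. We also find the critical integrability exponent. It is the root $p_*=1.4214\ldots$ of $p^p(p-1)^{2-p}=1$. Almost sure convergence holds throughout $L^p$ when $p>p_*$, and fails for some function in $L^p$ when $p<p_*$.

## 1 Introduction

A randomly shifted grid is among the simplest sample designs. For a function $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and a shift $x$, it produces the Riemann sum
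$$R_nf(x)=n^{-d}\sum_{j\in\{0,\dots,n-1\}^d}f(x+j/n).$$
These sums converge to $\int f$ in the mean, but convergence for almost every individual shift depends on arithmetic. Jessen [6] proved it for integrable $f$ along any sequence of sizes in which each divides the next. Rudin [14] showed that along the full sequence it can fail even for an indicator function. Marcinkiewicz and Salem [9] studied the averages
$$A_Nf=\frac1N\sum_{n\le N}R_nf$$
on the circle. They proved almost everywhere convergence under a smoothness condition amounting to $\sum_{|k|\ge3}|\hat f(k)|^2\log\log|k|<\infty$, and conjectured that $f\in L^2$ suffices. The closest result we know is due to Bourgain [1], who proved convergence for $f\in L^2$ of the weaker logarithmic means $(\log N)^{-1}\sum_{n\le N}R_nf/n$. See [13] and [16, Chapter 11] for the history of the conjecture.

We approach it as a question about sample design. Kailkhura, Thiagarajan, Li and Bremer [7], building on [2, 11], write the mean square error of an empirical risk as a pairing of two power spectra, one for the sampling pattern and one for the loss. A bound on the first spectrum then gives an error bound for a whole class of losses. Their analysis treats one sample size at a time. Almost sure convergence requires control of all sizes together, with no decay assumed on the spectrum of $f$.

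For logarithmic means, positivity reduces the problem to the sparse sizes $N=2^{2^j}$. For $A_N$, all the dyadic sizes in between also matter. We handle them by a Fourier transform in the variable $\log N$. This produces complex-weighted patterns whose spectra are given by Euler products.

**Contributions and Findings**: We first bound the total power spectrum of these patterns, which proves the conjecture (Theorem 1). We then combine that bound with a spatial argument to reach every $p>p_*$ (Theorem 2), and construct worst-case functions showing that $p_*$ cannot be lowered (Theorem 3). Theorem 4 collects the conclusions. In particular, for $p>p_*$ and almost every shift, the Riemann sums themselves converge along a set of sizes of density one. The single exponent $p=p_*$ is not decided here.

Several tools are borrowed. The random integer of Section 3 is the model of Kubilius [8], and comparison with a product over primes also underlies [1]. Our spectral estimate uses Halász's factorization through the logarithmic derivative [4] and the averaging of periodic functions over primes in [5], in the spirit of the Lipschitz estimates of [3]. The frequency decomposition follows a standard scheme for spherical maximal functions [12].

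## 2 Preliminaries - Spectral Analysis for Grid Sampling

Throughout, $\ell$ denotes a prime and $q=p/(p-1)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $p$, but not on $d$. We write $A^*f=\sup_NA_N|f|$.

**Power Spectrum**: A *weighted pattern* is a finite complex measure $S$ on $\mathbb T^d$. Its estimate at shift $x$ is $Sf(x)=\int f(x+y)\,dS(y)$. Its spectral coefficients are $\hat S(k)=\int e^{2\pi ik\cdot y}dS(y)$, and its power spectrum is $P_S(k)=|\hat S(k)|^2$. We need the identity of [7, Lemma 1] in the following form.

**Lemma 1.** *We have $\|Sf\|_2^2=\sum_kP_S(k)|\hat f(k)|^2$. Hence, if a measurable family of patterns satisfies $\int P_{S_\alpha}(k)\,d\alpha\le M$ for every $k\in\mathbb Z^d$, then $\int\|S_\alpha f\|_2^2\,d\alpha\le M\|f\|_2^2$.*

*Proof.* Apply Parseval's identity and Tonelli's theorem. ∎

**Grids**: The pattern $R_n$ has spectral coefficients $\mathbf 1(n\mid k)$, where $n\mid k$ means that $n$ divides every coordinate of $k$. As an operator, $R_n$ is the conditional expectation onto the functions invariant under $n^{-1}\mathbb Z^d$. Moreover $R_mR_n=R_{\operatorname{lcm}(m,n)}$.

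**Sums over Primes**: The prime number theorem with its classical error term [10, Chapter 6] gives, for $v\ge1$,
$$\sum_{\ell\le e^v}\frac1\ell=\log v+c_1+O(v^{-2}),\qquad \sum_{\ell\le e^v}\frac{\log\ell}{\ell}=v+c_2+O(v^{-2}).\tag{1}$$
If $\vartheta$ is $1$-Lipschitz with $|\vartheta|\le1$, $|t|\le2$ and $1\le h\le U$, partial summation yields
$$\sum_{e^h<\ell\le e^U}\frac{\vartheta(t\log\ell)}{\ell}=\int_h^U\vartheta(tv)\,\frac{dv}v+O(1).\tag{2}$$
By (1), the weights $(\log\ell)/\ell$ have bounded sum when $\log\ell$ ranges over a unit interval. Therefore, if $\Psi\ge0$ satisfies $\Psi(y')\lesssim\Psi(y)$ for $|y-y'|\le1$, then for every real $y$ and every nonzero integer $s$,
$$\sum_\ell\frac{\log\ell}{\ell}\,\Psi(y+s\log\ell)\lesssim\int_{\mathbb R}\Psi .\tag{3}$$

## 3 Averaging using a Grid of Random Size

Let $\gamma_\ell$ be independent random variables with $\mathbb P(\gamma_\ell=s)=(1-1/\ell)\ell^{-s}$ for $s\ge0$. For $w\ge1$ put
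$$a_w=\prod_{\ell\le e^w}\ell^{\gamma_\ell},\qquad Z_w=\prod_{\ell\le e^w}(1-1/\ell)^{-1}\asymp w .$$
If $n$ has no prime factor above $e^w$, then $\mathbb P(a_w=n)=1/(nZ_w)$. The symbol $\mathbb E$ always refers to the $\gamma_\ell$, and never to the shift.

**Nested Grids**: For each outcome, the integers $a_w$ form a divisibility chain, so $R_{a_w}|f|$ is a reverse martingale. For $1<p<\infty$, Doob's inequality gives
$$\|F\|_p\le q\|f\|_p,\qquad\text{where }F(x)=\Big(\mathbb E\sup_w\big(R_{a_w}|f|(x)\big)^p\Big)^{1/p}.\tag{4}$$

**Resolving the Grid Size**: For a kernel $K$ on $\mathbb R$, define
$$B_U[K]f(x,u)=\mathbb E\big[(\log a_U)\,K(u-\log a_U)\,R_{a_U}f(x)\big].$$
On $\mathbb R$ we use the convention $\hat K(t)=\int K(y)e^{-ity}dy$. Fix a Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$, and let $\chi_h(y)=h^{-1}\chi(y/h)$. For integers $j\ge r\ge1$ we write
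$$T=2^r,\qquad U=2^j,\qquad h=U/T,$$
and set
$$M_rf(x)=\sup_{j\ge r}\ \sup_{u\in\mathbb R}\big|B_U[\chi_h-\chi_{2h}]f(x,u)\big|.$$
Thus $M_r$ measures the effect of specifying the logarithm of the grid size to relative precision $1/T$.

**Lemma 2.** *For $1<p<\infty$ and $0\le f\in L^p$,*
$$A^*f\lesssim\sum_{n\le7}R_nf+F+\sum_{r\ge1}M_rf .$$

*Proof.* See Appendix A. ∎

## 4 Connecting the Maximal Error with Spectral Properties of Samples

### 4.1 The Estimator in the Spectral Domain

Fix $k\in\mathbb Z^d$, and let $m_\ell$ be the least power of $\ell$ that does not divide $k$. Put
$$c(t)=\mathbb E\,a_U^{-it}=\prod_{\ell\le e^U}\frac{1-\ell^{-1}}{1-\ell^{-1-it}},\qquad H(t)=\prod_{\ell\le e^U}\big(1-m_\ell^{-1-it}\big),$$
with $H=1$ if $k=0$. Summing a geometric series at each prime gives
$$\mathbb E\big[a_U^{-it}\,\mathbf 1(a_U\mid k)\big]=c(t)H(t).$$
Hence the pattern $\Gamma_{j,t}=\mathbb E[(\log a_U)\,a_U^{-it}R_{a_U}]$ has coefficient $i(cH)'(t)$ at $k$, while $\mathbb ER_{a_U}$ has coefficient $H(0)$. We subtract the part already controlled by (4), and define
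$$S_{j,t}=\Gamma_{j,t}-ic'(t)\,\mathbb ER_{a_U}.$$
Its power spectrum is
$$P_{S_{j,t}}(k)=\big|c(t)H'(t)+c'(t)\big(H(t)-H(0)\big)\big|^2.\tag{5}$$
The Fourier transform of $\chi_h-\chi_{2h}$ is bounded and supported in $J_j=\{t:1/(2h)\le|t|\le2/h\}$.

**Lemma 3.** *For $t\in J_j$ we have $|c(t)|\lesssim1/T$ and $|c'(t)|\lesssim h/T$. Moreover, uniformly in $k\in\mathbb Z^d$,*
$$\sum_{j\ge r}\frac1h\int_{J_j}P_{S_{j,t}}(k)\,dt\lesssim r\,T^{2/\pi-1}.$$

*Proof.* See Appendix B. ∎

### 4.2 The Maximal Inequality via the Spectral Analysis

**Theorem 1.** *For $f\in L^2(\mathbb T^d)$,*
$$\|M_rf\|_2\lesssim r^{1/2}\,2^{-r(1/2-1/\pi)}\|f\|_2 .$$
*Consequently $\|A^*f\|_2\lesssim\|f\|_2$.*

*Proof.* Fourier inversion gives $B_U[K]f(x,u)=\frac1{2\pi}\int\hat K(t)e^{itu}\,\Gamma_{j,t}f(x)\,dt$. Take $K=\chi_h-\chi_{2h}$. Since $|J_j|=3/h$, the bound on $c'$ and the Cauchy–Schwarz inequality give
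$$(M_rf)^2\lesssim T^{-2}F^2+\sum_{j\ge r}\frac1h\int_{J_j}|S_{j,t}f|^2\,dt .$$
Integrate in $x$, and apply (4) and Lemmas 1 and 3. This proves the first claim. As $1/\pi<1/2$, the bounds are summable in $r$, and Lemma 2 gives the second. ∎

## 5 Upper Bounds and Worst Case Functions below $L^2$

For $1<p\le2$ let
$$\kappa=p^{-2/p}q^{-2/q}.$$
A direct computation gives $(\kappa q)^{-p}=p^p(p-1)^{2-p}$. On $(1,2]$ the right side increases from $0$ to $4$, since its logarithmic derivative is $\log q+1/(p-1)$. It therefore equals $1$ at a unique point $p_*=1.4214\ldots$, and
$$\kappa<1/q\iff p>p_*,\qquad \kappa>1/q\iff p<p_*.\tag{6}$$

### 5.1 Upper Bounds

The constant $\kappa$ enters through the next inequality. On functions of $(x,y)\in\mathbb T^d\times\mathbb R$, the operator $R_n$ acts in $x$.

**Lemma 4.** *Let $v>0$ and let $L\ge1$ be an integer. Suppose that, for every $(x,y)$, the measurable set $E\subset\mathbb T^d\times\mathbb R$ contains at most one of the points $(x,y+sv)$, $s=0,\dots,L$. If $0\le G\in L^q$ vanishes outside $E$, then for every $n$,*
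$$\iint R_nG(x,y-v)\,G(x,y)^{q-1}\,dx\,dy\le\Big(1+\frac1L\Big)\kappa\,\|G\|_q^q .$$

*Proof.* Call the integral $I$. Since $R_n$ is a conditional expectation, we may replace $G^{q-1}$ by $R_n(G^{q-1})$ in $I$. Put $\alpha=R_n(G^q)$ and $\mu=R_n\mathbf 1_E$. Hölder's inequality gives
$$R_nG\le\alpha^{1/q}\mu^{1/p},\qquad R_n(G^{q-1})\le\alpha^{1/p}\mu^{1/q}.$$
Fix $(x,y)$, and let $\alpha_s,\mu_s$ be the values at $(x,y+sv)$. By hypothesis $\sum_{s=0}^L\mu_s\le1$. We claim that
$$\sum_{s=1}^L\alpha_{s-1}^{1/q}\mu_{s-1}^{1/p}\;\alpha_s^{1/p}\mu_s^{1/q}\le\kappa\sum_{s=0}^L\alpha_s .\tag{7}$$
By homogeneity, assume $\sum\alpha_s=1$, and put $t_s=\alpha_s+\mu_s$. The weighted arithmetic–geometric mean inequality gives $a^{1/p}b^{1/q}\le\sqrt\kappa\,(a+b)$. So the left side of (7) is at most
$$\kappa\sum_{s=1}^Lt_{s-1}t_s\le\kappa\Big(\sum_{s\text{ even}}t_s\Big)\Big(\sum_{s\text{ odd}}t_s\Big)\le\kappa,$$
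because $\sum t_s\le2$. Integrating (7) over $(x,y)$ gives $LI\le(L+1)\kappa\|G\|_q^q$. ∎

Let $K_h(y)=h^{-1}(1+|y|/h)^{-2}$. The next lemma considers a function concentrated near a graph over $\mathbb T^d$. After the primes up to $e^w$ have acted on it, its norm is as small as if it were spread over length $w$.

**Lemma 5.** *Let $p_*<p<2$, $h\ge1$ and $0\le g\in L^q(\mathbb T^d)$, and let $u:\mathbb T^d\to\mathbb R$ be measurable. Put $G(x,y)=g(x)K_h(y+u(x))$. For $w\ge h$ let $b_w=a_w/a_h$ and*
$$G_w(x,y)=\mathbb E\big[R_{b_w}G(x,y-\log b_w)\big].$$
*Then $\|G_w\|_{L^q(\mathbb T^d\times\mathbb R)}\lesssim w^{-1/p}\|g\|_q$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $p_*<p<2$ we have $\|M_rf\|_p\lesssim r^{1/p}\|f\|_p$.*

*Proof.* See Appendix D. ∎

These bounds are not summable in $r$ on their own. The decay needed to sum them comes from the spectral estimate of Theorem 1.

### 5.2 Worst-Case Functions

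Equality holds in (7) for a suitable configuration with only two nonzero levels. Placing such a configuration at every prime gives the converse.

**Theorem 3.** *For $1<p<p_*$, the operator $A^*$ is unbounded on $L^p(\mathbb T^d)$.*

*Proof.* See Appendix E. ∎

## 6 Convergence Analysis of Averaged Grid Sampling

### 6.1 Analysis with the Integrability Exponent

We use Stein's maximal principle [15]. Let $1\le p\le2$, and let $T_N$ be bounded operators on $L^p(\mathbb T^d)$ that commute with translations. If every $f\in L^p$ has $\limsup_N|T_Nf|<\infty$ on some set of positive measure, then $f\mapsto\sup_N|T_Nf|$ is of weak type $(p,p)$.

**Theorem 4.** *Let $d\ge1$.*

*(a) If $p>p_*$, then $\|A^*f\|_p\le C_p\|f\|_p$, with $C_p$ independent of $d$. For every $f\in L^p(\mathbb T^d)$ and almost every $x$,*
$$\frac1N\sum_{n\le N}\Big|R_nf(x)-\int f\Big|\longrightarrow0 .\tag{8}$$
*In particular $A_Nf\to\int f$ almost everywhere, and the Marcinkiewicz–Salem conjecture holds.*

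*(b) If $1\le p<p_*$, there is a nonnegative $f\in L^p(\mathbb T^d)$ with $\limsup_NA_Nf=\infty$ almost everywhere.*

*Proof.* (a) For $p_*<p<2$, choose $p_1\in(p_*,p)$. Marcinkiewicz interpolation between Theorem 2 at $p_1$ and Theorem 1 gives $\|M_rf\|_p\lesssim2^{-\delta r}\|f\|_p$ for some $\delta=\delta(p)>0$. Lemma 2 and (4) now bound $A^*$. For $p\ge2$, use Theorem 1 and the trivial bound on $L^\infty$.

For (8) we may assume $p<\infty$. If $g$ is a trigonometric polynomial, then $R_ng=\int g$ for all large $n$. The upper limit in (8) is therefore at most $A^*(f-g)+\|f-g\|_1$. The $L^p$ norm of this function can be made arbitrarily small.

(b) Otherwise Stein's principle shows that $A^*$ is of weak type $(p,p)$. Interpolation with $L^\infty$ then makes it bounded on $L^{p_1}$ for $p<p_1<p_*$, contrary to Theorem 3. ∎

By (8), for almost every $x$ the sums $R_nf(x)$ tend to $\int f$ along a set of integers of natural density one. This set depends on $x$.

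### 6.2 Consequences for Sample Design

The grids can also be merged into a nested design with equal weights. Let $\mathcal F_N$ be the union of the grids of side at most $N$. For $d=1$ this is the Farey set. Put $E_Nf(x)=|\mathcal F_N|^{-1}\sum_{y\in\mathcal F_N}f(x+y)$.

**Corollary 1.** *If $p>p_*$, then $E_Nf\to\int f$ almost everywhere for every $f\in L^p$. If $1\le p<p_*$, some $f\in L^p$ has $\limsup_NE_Nf=\infty$ almost everywhere.*

*Proof.* With $\varphi$ denoting Euler's function, $|\mathcal F_N|\ge\sum_{n\le N}\varphi(n)n^{d-1}\ge c_dN^{d+1}$. Hence $|E_Nf|\le c_d^{-1}A^*f$. For $k\ne0$, Möbius inversion bounds the sum of $e^{2\pi ik\cdot y}$ over the points of exact order $n$ by $\sum_{m\mid k}m^d$, uniformly in $n$. So $E_Ng\to\int g$ for trigonometric polynomials $g$, and the first claim follows as in Theorem 4(a).

The pattern $A_N$ gives a point of exact order $n$ the weight $N^{-1}\sum_{s\le N/n}(sn)^{-d}$, which is nonincreasing in $n$. Thus $A_N$ is a convex combination of $E_1,\dots,E_N$, and the second claim follows from Theorem 4(b). ∎

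For a loss of finite variance, both designs therefore give a strongly consistent risk estimate from a single random shift, with no smoothness assumption. For losses known only to lie in $L^p$ with $p<p_*$, neither design has this guarantee. Jessen's nested grids keep it.

## 7 Conclusions

A uniform bound on the power spectra of weighted grid patterns proves the Marcinkiewicz–Salem conjecture. Combined with a sharp inequality for one conditional expectation, it shows that the critical exponent for almost sure convergence is the root of $p^p(p-1)^{2-p}=1$, in every dimension. The behavior at $p=p_*$ remains open. There the examples of Appendix E give no growth, and the proof of Lemma 5 has no margin left for its error terms.

# Appendix

## A Proof of Lemma 2

**A moment bound**: For $1\le h\le U$ let
$$Y=\log a_h+\sum_{e^h<\ell\le e^U}\gamma_\ell\,\mathbf 1(\gamma_\ell\ge2)\log\ell .$$
The expectation $\mathbb Ee^{Y/(4h)}$ is a product over primes. For $\ell\le e^h$ the factor is
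$$\frac{1-\ell^{-1}}{1-\ell^{-1+1/(4h)}}=1+O\Big(\frac{\log\ell}{h\ell}\Big),$$
and for larger $\ell$ it is $1+O(\ell^{-3/2})$. By (1) the product is bounded, so $(\mathbb EY^q)^{1/q}\lesssim h$. Hölder's inequality gives
$$h^{-1}\,\mathbb E\big[Y\,R_{a_U}f\big]\lesssim F.\tag{9}$$

**The decomposition**: Let $D_u=\sum_{e^{u-1}<n\le e^u}R_nf/n$. Then $A_Nf\le\sum_{s\ge0}e^{-s}D_{\log N-s}$, so it suffices to bound $D_u$. For $u\le2$ we have $D_u\le\sum_{n\le7}R_nf$.

For $u>2$, choose $U=2^j$ with $U/2<u\le U$. Every $n$ occurring in $D_u$ satisfies $\log n\ge U/4$ and $\mathbb P(a_U=n)=1/(nZ_U)$. Fix a nonnegative Schwartz function $\psi$ with $\psi\ge1$ on $[0,1]$ and $\hat\psi$ supported in $[-1,1]$. Since $Z_U\asymp U$ and $\psi=\psi*\chi$,
$$D_u(x)\lesssim B_U[\psi]f(x,u)\le\|\psi\|_1\sup_{u'}|B_U[\chi]f(x,u')| .$$
Now write
$$\chi=\chi_U+\sum_{r=1}^j\big(\chi_{2^{j-r}}-\chi_{2^{j-r+1}}\big).$$
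The $r$-th summand contributes at most $M_rf$. As $|\chi_U|\lesssim1/U$, the first term contributes $O(F)$, by (9) with $h=U$. ∎

## B Proof of Lemma 3

**Bounds for $c$**: Let $t\in J_j$. We have
$$\log|c(t)|=\sum_{\ell\le e^U}\frac{\cos(t\log\ell)-1}{\ell}+O(1).$$
Discard the terms with $\ell\le e^h$, which are nonpositive. Since $|t|h\ge1/2$, the integral $\int_h^U\cos(tv)\,dv/v$ is bounded. So (2) gives $\log|c(t)|\le-\log T+O(1)$. Partial summation with (1) also gives
$$\frac{c'(t)}{c(t)}=-i\sum_{\ell\le e^U}\frac{\log\ell}{\ell^{1+it}}+O(1)=-i\int_1^Ue^{-itv}dv+O(1)=O(h).$$
This proves the first assertion.

For $t\in J_j$, the Cauchy–Schwarz inequality gives $|H(t)-H(0)|^2\le\frac2h\int_{-2/h}^{2/h}|H'|^2$. Inserting these bounds into (5), we obtain
$$\frac1h\int_{J_j}P_{S_{j,t}}(k)\,dt\lesssim\frac1{TU}\int_{-2/h}^{2/h}|H'(t)|^2dt .\tag{10}$$
The right side vanishes if $k=0$, so assume $k\ne0$. We estimate $H$ pointwise and $H'/H$ in mean square.

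**Pointwise bound for $H$**: Put $\lambda(w)=\sum_{\ell\le e^w,\ \ell\nmid k}1/\ell$, and let $|t|\le2/h$. If $\ell\nmid k$ then $m_\ell=\ell$, and otherwise $m_\ell\ge\ell^2$. Hence
$$\log|H(t)|=-\sum_{\ell\le e^U,\ \ell\nmid k}\frac{\cos(t\log\ell)}\ell+O(1).$$
For $\ell\le e^h$ the cosine is $1+O((\log\ell)/h)$, so these primes contribute $-\lambda(h)+O(1)$.

For the other primes, bound $-\cos$ by $\vartheta=\max(-\cos,0)$ and drop the condition $\ell\nmid k$. The periodic function $\vartheta$ has mean $1/\pi$ and vanishes on $[-1,1]$. Therefore $\int_h^U\vartheta(tv)\,dv/v\le\pi^{-1}\log T+O(1)$, uniformly in $t$. By (2),
$$|H(t)|\lesssim T^{1/\pi}e^{-\lambda(h)}.\tag{11}$$

**Mean square of $H'/H$**: Let $\beta_\ell=(\log\ell)/\ell$ if $\ell\le e^U$ and $\ell\nmid k$, and let $\beta_\ell=0$ otherwise. Then $H'/H=i\sum_\ell\beta_\ell\ell^{-it}+O(1)$. The function $2\big(\frac{\sin(t/2)}{t/2}\big)^2$ majorizes $\mathbf 1_{[-2,2]}$, and its Fourier transform is bounded and supported in $[-1,1]$. Expanding the square against it gives
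$$\int_{-2}^2\Big|\frac{H'}H\Big|^2dt\lesssim1+\sum_{|\log\ell-\log\ell'|\le1}\beta_\ell\beta_{\ell'}\lesssim1+\sum_\ell\beta_\ell .\tag{12}$$

**Summing over scales**: For $s\in\mathbb Z$ put $\lambda_s=\lambda(2^s)$ and $\delta_s=\lambda_s-\lambda_{s-1}$. Then $\lambda_s=0$ for $s<0$, and $0\le\delta_s\le C$ by (1). Also $\sum_\ell\beta_\ell\le\sum_{s\le j}2^s\delta_s$. By (10)–(12), the sum in the lemma is at most a constant times $T^{2/\pi-1}$ times
$$\sum_{j\ge r}2^{-j}e^{-2\lambda_{j-r}}\Big(1+\sum_{s\le j}2^s\delta_s\Big)\le1+2\sum_{s\ge0}\delta_se^{-2\lambda_{s-r}} .$$
Group the indices $s$ according to $n=\lfloor\lambda_{s-r}\rfloor$. Within the $n$-th group we have $\lambda_s\le n+1+Cr$, so the increments $\delta_s$ in that group sum to at most $n+1+Cr$. The last series is therefore at most $\sum_{n\ge0}e^{-2n}(n+1+Cr)\lesssim r$. ∎

## C Proof of Lemma 5

Normalize $\|g\|_q=1$. Put $X(w)=\|G_w\|_q$ and $g_w(x)=\int G_w(x,y)\,dy$. For $w'\ge w$, the ratio $b=a_{w'}/a_w$ is independent of $b_w$ and coprime to it. Thus
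$$G_{w'}(x,y)=\mathbb E\big[R_bG_w(x,y-\log b)\big],\tag{13}$$
and $X$ is nonincreasing. From the form of $K_h$ and positivity we also have
$$X(h)\lesssim h^{-1/p},\qquad\|g_w\|_q\le2,\qquad G_w(x,y')\le(1+|y-y'|)^2G_w(x,y).\tag{14}$$

By (6), the number $\varepsilon=(1/q-\kappa)/3$ is positive. Fix an integer $L\ge1/\varepsilon$. We will choose a small $\eta>0$, and then large $w_0$ and $A$, all depending only on $p$, so that
$$w\ge\max(h,w_0)\ \text{ and }\ X(w)\ge Aw^{-1/p}\quad\Longrightarrow\quad X(e^\eta w)\le e^{-\eta/p}X(w).\tag{15}$$
This implies the lemma. Indeed, consider $w^{1/p}X(w)$ along the sequence $w=e^{n\eta}\max(h,w_0)$. It starts at $O(1)$, and it can increase only from a value below $A$, by a factor at most $e^{\eta/p}$. Monotonicity of $X$ covers all other $w\ge h$.

**One step**: Assume the hypotheses of (15). Write $w'=e^\eta w$ and $X=X(w)$. Until the end of this appendix, $\ell$ runs over the primes in $(e^w,e^{w'}]$. Let
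$$\tau=\sum_\ell\frac1\ell,\qquad\nu_\ell=\frac1{\tau\ell},\qquad \Theta_\ell G(x,y)=R_\ell G(x,y-\log\ell).$$
By (1), we have $|\tau-\eta|\le\eta^2$ once $w_0$ is large. In (13), $\mathbb P(b=1)=1-\tau+O(\tau^2)$ and $\mathbb P(b=\ell)=\mathbb P(b=1)/\ell$. All other values of $b$ have total probability $O(\tau^2)$. Hence
$$G_{w'}=G_w+\tau\Big(\sum_\ell\nu_\ell\Theta_\ell G_w-G_w\Big)+\text{an error of }L^q\text{ norm }O(\tau^2X).$$
Since $q>2$, Taylor's formula and Hölder's inequality give
$$X(w')^q\le X^q+q\tau\Big(\sum_\ell\nu_\ell\langle\Theta_\ell G_w,G_w^{q-1}\rangle-X^q\Big)+O(\tau^2X^q).\tag{16}$$

**Separating the peaks**: For each $\ell$, let
$$E_\ell=\{(x,y):G_w(x,y)>G_w(x,y+s\log\ell)\text{ for all integers }0<|s|\le L\}.$$
This set satisfies the hypothesis of Lemma 4 with $v=\log\ell$. Let $G^{(\ell)}$ be the restriction of $G_w$ to the complement of $E_\ell$. Apply Lemma 4 to $G_w\mathbf 1_{E_\ell}$, and Hölder's inequality to the remaining terms. As $\Theta_\ell$ is a contraction and $\kappa\le1$, we get
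$$\langle\Theta_\ell G_w,G_w^{q-1}\rangle\le(\kappa+\varepsilon)X^q+2\|G^{(\ell)}\|_qX^{q-1}.\tag{17}$$

By the definition of $E_\ell$,
$$G^{(\ell)}(x,y)^q\le G_w(x,y)^{q-1}\sum_{0<|s|\le L}G_w(x,y+s\log\ell).$$
We have $\nu_\ell\le(\tau w)^{-1}(\log\ell)/\ell$. So (3) and (14) give
$$\sum_\ell\nu_\ell\|G^{(\ell)}\|_q^q\lesssim\frac L{\eta w}\iint G_w^{q-1}g_w .$$
By Hölder's inequality,
$$\iint G_w^{q-1}g_w\le\Big(\iint G_w\,g_w^{q-1}\Big)^{\frac1{q-1}}\Big(\iint G_w^q\Big)^{\frac{q-2}{q-1}}=\|g_w\|_q^p\,X^{q-p}.$$
Since $wX^p\ge A^p$, it follows that $\sum_\ell\nu_\ell\|G^{(\ell)}\|_q^q\lesssim L\eta^{-1}A^{-p}X^q$. For $A$ large in terms of $\eta$, Jensen's inequality gives $2\sum_\ell\nu_\ell\|G^{(\ell)}\|_q\le\varepsilon X$.

**Conclusion**: Insert this bound into (17) and then into (16). Since $1-\kappa-2\varepsilon=1/p+\varepsilon$,
$$X(w')^q\le\big(1-q\eta(1/p+\varepsilon)+O(\eta^2)\big)X^q .$$
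The implied constant depends only on $p$. For small $\eta$ the factor is at most $e^{-q\eta/p}$, which proves (15). ∎

## D Proof of Theorem 2

Since $|\chi_h-\chi_{2h}|\lesssim K_h$, it suffices to bound $\sup_{j\ge r}\sup_uB_U[K_h]f$ for $f\ge0$. Fix $j$, and write $a=a_h$ and $b=a_U/a_h$. These are independent and coprime. In this appendix $\ell$ runs over the primes in $(e^h,e^U]$.

**Extracting one prime**: With $Y$ as in Appendix A,
$$\log a_U=Y+\sum_\ell\mathbf 1(\gamma_\ell=1)\log\ell .$$
By (9), the term $Y$ contributes $O(F)$ to $B_U[K_h]f$. Since $\mathbb P(\gamma_\ell=1)=\mathbb P(\gamma_\ell=0)/\ell$, the other terms contribute at most
$$\sum_\ell\frac{\log\ell}\ell\,\mathbb E\big[K_h(u-\log\ell-\log a_U)\,R_bR_\ell R_af\big].$$
Put $\phi_\ell=(R_{a\ell}f-2R_af)_+$, so that $R_\ell R_af\le2R_af+\phi_\ell$. By (3), the part $2R_af$ contributes $O(\mathbb ER_{a_U}f)=O(F)$. Therefore
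$$\sup_uB_U[K_h]f(x,u)\lesssim F(x)+\mathbb EV_j(x),\tag{18}$$
where
$$V_j(x)=\sup_u\sum_\ell\frac{\log\ell}\ell\,\mathbb E_b\big[K_h(u-\log\ell-\log b)\,R_b\phi_\ell(x)\big].$$
Here $\mathbb E_b$ averages over $b$ with $a$ fixed, and the shift by $\log a$ has been absorbed into the supremum.

**One scale**: Fix $a$. Replace the supremum in $V_j$ by an arbitrary measurable choice $u(x)$, and integrate against $g\ge0$ with $\|g\|_q=1$. Since $R_b$ is self-adjoint, the result is
$$\sum_\ell\frac{\log\ell}\ell\int\phi_\ell(x)\,G_U(x,-\log\ell)\,dx,$$
with $G_U$ as in Lemma 5. By (3), (14) and Lemma 5,
$$\Big(\sum_\ell\frac{\log\ell}\ell\int G_U(x,-\log\ell)^q\,dx\Big)^{1/q}\lesssim\|G_U\|_q\lesssim U^{-1/p}.$$
Hölder's inequality and duality now give
$$\|V_j\|_p^p\lesssim\sum_\ell\frac{\log\ell}{U\ell}\,\|\phi_\ell\|_p^p .\tag{19}$$

**Summing over scales**: Let $\Phi(n)=\|R_nf\|_p^p$, and note that $\Phi(n')\le\Phi(n)$ when $n\mid n'$. Put $f_0=R_af$ and $f_1=R_\ell f_0$. Since $R_\ell$ is a conditional expectation,
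$$\Phi(a)-\Phi(a\ell)=\int\big(f_0^p-f_1^p-pf_1^{p-1}(f_0-f_1)\big).$$
The integrand is nonnegative by convexity. Where $f_0<f_1/2$, it is at least $(2^{-p}-1+p/2)f_1^p$, and this constant is positive. Hence $\|\phi_\ell\|_p^p\lesssim\Phi(a)-\Phi(a\ell)$.

The event that $\ell$ is the largest prime factor of $b$ has probability $Z_{\log\ell}/(\ell Z_U)\asymp(\log\ell)/(U\ell)$. These events are disjoint and independent of $a$. On the event indexed by $\ell$ we have $a\ell\mid a_U$, so $\Phi(a\ell)\ge\Phi(a_U)$. Thus (19) gives
$$\mathbb E\|V_j\|_p^p\lesssim\mathbb E\Phi(a_{2^{j-r}})-\mathbb E\Phi(a_{2^j}).$$
The right side telescopes along each residue class of $j$ modulo $r$. By Jensen's inequality,
$$\Big\|\sup_{j\ge r}\mathbb EV_j\Big\|_p^p\le\sum_{j\ge r}\mathbb E\|V_j\|_p^p\lesssim r\|f\|_p^p .$$
Together with (18) and (4), this proves the theorem. ∎

## E Proof of Theorem 3

By considering functions of the first coordinate, we may take $d=1$. Suppose that $A^*$ is bounded on $L^p$, where $1<p<2$. We show that $\kappa\le1/q$. By (6), this means $p\ge p_*$.

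**Independent bits**: Let $U$ be large and $Q=\prod_{\ell\le e^U}\ell$. Below, $\ell$ runs over the prime factors of $Q$. By the Chinese remainder theorem, the residues of $\lfloor Qx\rfloor$ modulo these primes are independent and uniform. Let $\epsilon_\ell(x)=1$ if the residue modulo $\ell$ lies in $[0,\lfloor\ell/q\rfloor)$, and let $\epsilon_\ell(x)=0$ otherwise. These bits are independent, with means $\pi_\ell=1/q+O(1/\ell)$.

If $b\mid Q$, then $R_b$ acts on a function of the bits by integrating out those $\epsilon_\ell$ with $\ell\mid b$. Indeed, shifting $x$ by multiples of $1/b$ adds multiples of $Q/b$ to $\lfloor Qx\rfloor$.

**The test functions**: Put $\rho=(q/p)^{2/p}$ and
$$W=\prod_\ell\rho^{\epsilon_\ell},\qquad\Lambda=\sum_\ell\epsilon_\ell\log\ell .$$
For $z\in\mathbb R/3U\mathbb Z$ define
$$f_z=W\cdot\mathbf 1\big(z-\Lambda\in[0,1]\bmod 3U\big).$$
The mean of $\|f_z\|_p^p$ over $z$ is $\|W\|_p^p/(3U)$. Let $\bar A(x)$ be the mean of $A^*f_z(x)$ over $z$. By our assumption and the inequalities of Minkowski and Jensen,
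$$\|\bar A\|_p\lesssim U^{-1/p}\|W\|_p.\tag{20}$$

**A pointwise lower bound**: Fix $x$ and $z$. Let $u\in[0,3U)$ represent $z-\Lambda(x)$, and take $N=\lfloor e^u\rfloor$. Suppose that $b\mid Q$ and $u-1\le\log b\le u$, so that $b\le N\le eb$. If all the bits indexed by $\ell\mid b$ change from $0$ to $1$, then $\Lambda$ increases by $\log b$, and the indicator in $f_z$ becomes $1$. Hence
$$R_bf_z(x)\ge W(x)\,\omega_b(x),\qquad\text{where }\omega_b=\prod_{\ell\mid b}\rho\,\pi_\ell(1-\epsilon_\ell).$$
Keep only these terms in $A_Nf_z(x)$, and average over $z$. Each $b$ with $\log b\le2U$ is counted for a unit interval of values of $u$. Therefore
$$\bar A(x)\ge\frac{W(x)}{3eU}\sum_{b\mid Q,\ \log b\le2U}\frac{\omega_b(x)}b .\tag{21}$$

**Integration**: Under the probability measure $W^p\,dx/\|W\|_p^p$ the bits are still independent. The mean of $\omega_b$ under this measure is $\prod_{\ell\mid b}\kappa_\ell$, where
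$$\kappa_\ell=\frac{\rho\,\pi_\ell(1-\pi_\ell)}{1-\pi_\ell+\pi_\ell\rho^p}=\frac{\rho}{q^2}+O(1/\ell)=\kappa+O(1/\ell).$$
Give each $b\mid Q$ the weight $\prod_{\ell\mid b}(\kappa_\ell/\ell)$. By (1), the total weight is $\prod_\ell(1+\kappa_\ell/\ell)\asymp U^\kappa$. Since $\kappa<1$, the weighted mean of $\log b$ is at most
$$\sum_\ell\frac{\kappa_\ell\log\ell}\ell=\kappa U+O(1)\le U$$
for large $U$. By Markov's inequality, at least half of the weight lies on $\log b\le2U$.

Multiply (21) by $W^{p-1}$ and integrate. With Hölder's inequality and (20), this gives
$$U^{\kappa-1}\|W\|_p^p\lesssim\int\bar A\,W^{p-1}\le\|\bar A\|_p\|W\|_p^{p-1}\lesssim U^{-1/p}\|W\|_p^p .$$
Letting $U\to\infty$, we conclude that $\kappa\le1-1/p=1/q$. ∎
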